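\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{Instant Runoff on Vote Streams in Nearly Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instant runoff voting is notoriously hard to summarize: a summary of the votes that preserves the exact winner can need size exponential in the number $m$ of candidates. We show that nearly linear size is enough to find an \emph{$\eps$-winner}, that is, a candidate who wins once at most an $\eps$ fraction of the votes are changed. For a stream of $n$ complete rankings and a fixed tie-breaking order, our randomized one pass algorithm uses $\tO(m\eps^{-2}\min\{m,1/\eps\})+O(\log\log n)$ bits. It even returns the entire elimination order of an election that differs from the given one in at most $\eps n$ votes. We also prove that this bound, including its cubic dependence on $1/\eps$, is optimal up to polylogarithmic factors whenever $\eps$ is small enough and $m\ge\eps^{-\gamma}$ for a fixed $\gamma>0$.
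\end{abstract}

\section{Introduction}

In \emph{instant runoff voting} (IRV, the single winner form of the single transferable vote), the candidate with the fewest votes is repeatedly eliminated, and each of that candidate's votes moves to the voter's next remaining choice. The rule is used in political elections in Australia, Ireland and the United States. A standing objection to it is that it is not \emph{summable}. A polling station can report a plurality election with $m$ numbers and a maximin election with $m^2$ numbers. Under IRV, the tallies that matter depend on who gets eliminated, and this depends on votes that the station has not seen. For large electorates, an exact report must have size exponential in $m$ \cite{CLMR}.

Bhattacharyya and Dey \cite{BD} asked how far a stream of votes can be compressed if it suffices to recover an \emph{$\eps$-winner}, a candidate who can be made to win by changing at most $\eps n$ of the $n$ votes. If the margin of victory exceeds $\eps n$, this is the true winner. Each rule that they treat is a function of at most about $m^2$ counts fixed in advance, and can be handled by estimating those counts from a sample. IRV has no such list of counts and is absent from their results.

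There is a reason to expect IRV to be much more expensive. A summary that approximates the tallies for every possible set of remaining candidates needs $\Omega(m^2)$ bits, even at a small constant error in total variation \cite{CKT}. We show that this barrier can be avoided. The definition of an $\eps$-winner lets the algorithm \emph{choose} how $\eps n$ votes are cast, and it can use them to steer the count away from everything that it did not store.

\subsection{Our Contributions}

We determine the space complexity of finding an $\eps$-winner of IRV up to polylogarithmic factors, provided that $m$ is at least some fixed power of $1/\eps$. Table~\ref{tbl} lists the bounds. Throughout, $\tO$ hides factors polylogarithmic in $m/(\eps\delta)$, where $\delta$ is the failure probability. It hides no dependence on $n$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
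Candidates & Storing the sample of \cite{BDs} & Upper bound & Lower bound\\
 & & [Theorems \ref{thm:known} and \ref{thm:unknown}] & [Theorem \ref{thm:lb}]\\\hline\hline
$m\ge 1/\eps$ & $\tO(m^4/\eps^2)$ & $\tO(m/\eps^3)$ & $\Omega\big(m/(\eps^3\log^5\frac1\eps)\big)$\\\hline
$m\le 1/\eps$ & $\tO(m^4/\eps^2)$ & $\tO(m^2/\eps^2)$ & $\Omega\big(m^2/(\eps^2\log^5\frac1\eps)\big)^\dagger$\\\hline
\end{tabular}
\caption{\small Bits of memory for an $\eps$-winner of IRV, omitting an additive $O(\log\log n)$. The lower bounds are for sufficiently small $\eps$. $\dagger$: Assuming $m\ge\eps^{-\gamma}$ for a constant $\gamma>0$.}\label{tbl}
\end{table}

For constant $\eps$, the summary is no larger than polylogarithmically many complete ballots. It is also simple. For each $k=2,4,8,\dots$, it holds roughly the top $m/(\eps k)$ choices of roughly $k/\eps^2$ random voters. The same data can be collected from polling stations in a single round (Corollary~\ref{cor:poll}), so IRV is approximately summable. The lower bound identifies the real cost of the rule. All rules in \cite{BD} can be handled in $\tO(m/\eps^2)+O(\log\log n)$ bits, whereas IRV needs a third power of $1/\eps$ when $m\ge1/\eps$.

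\subsection{Related Work}

\subsubsection{Social Choice}
The size of exact summaries, called compilation complexity, was introduced by Chevaleyre et al.\ \cite{CLMR}. Conitzer and Sandholm \cite{CS} gave an interactive protocol for IRV with $O(n\log^2m)$ bits, which de Panafieu, Durand and Lang \cite{PDL} proved optimal. We use the observation behind that protocol: few votes move in a round in which many candidates remain.

The closest earlier upper bound that we know of is due to Bhattacharyya and Dey \cite{BDs}. They show that $O(m^2(m+\log\frac1\delta)/\eps^2)$ sampled votes determine the IRV winner when the margin of victory is at least $\eps n$. Iceland, Kahng and Saber \cite{IKS} also study IRV on samples. Ayadi et al.\ \cite{ABLP} and Tomlinson, Ugander and Kleinberg \cite{TUK} study IRV on truncated ballots, and the latter show that the winner can depend almost arbitrarily on the ballot length. The quadratic bound quoted above was proved by Chierichetti, Kumar and Tomkins \cite{CKT} in the language of random utility models.

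\subsubsection{Streaming}
Bhattacharyya, Dey and Woodruff \cite{BDW} sharpened the results of \cite{BD} for plurality, veto, Borda and maximin scores. In particular, they proved an $\Omega(m/\eps^2)$ bound for estimating the maximin score. Later work treats committee elections \cite{DTH} and distributed streams \cite{FT}. We are not aware of an earlier bound for IRV that is subquadratic in $m$, even for constant $\eps$.

\subsection{Technical Overview}

\paragraph{Upper Bounds.}
While about $k$ candidates remain, the loser of a round has $O(n/k)$ votes. With $\eps n$ votes we can therefore keep about $\eps k$ candidates of our choice in the race. Any collection of stored prefixes of length about $m/(\eps k)$ has a hitting set of about that size. If we protect the hitting set, no stored vote runs past the end of its prefix.

It remains to show that a count simulated on samples is the \emph{exact} count of a nearby election. Correcting one candidate at a time is wasteful, since one vote can pass through many candidates. Instead we use a packing linear program to keep almost all of the real votes without exceeding the simulated transfers. Its dual is bounded by chaining \cite{Dud}. The other votes are then scheduled to fill the gaps, by coloring an interval graph.

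\paragraph{Lower Bounds.}
We reduce from \textsc{Indexing}. For $m\ge1/\eps$, the three factors of the bound arise as follows, ignoring logarithms.
\begin{itemize}
\item $\boldsymbol{m}$: Bob decides which of $\Omega(m)$ candidates survives the early rounds, and so which part of Alice's votes is read.
\item $\boldsymbol{1/\eps^2}$: A block of $T\approx1/\eps^2$ votes stores about $T$ bits for each such candidate, as the signs of imbalances of size $\sqrt T$. Similar encodings appear in \cite{VWWZ,BDW}.
\item $\boldsymbol{1/\eps}$: Alice uses about $1/\eps$ blocks. Changing $\eps n$ votes can erase any one imbalance, but only a small fraction of all of them. Alice therefore spreads a codeword over the blocks, and Bob's votes make the count itself run a decoder.
\end{itemize}
That IRV can simulate computation is known from hardness results \cite{BO,CLPS}. Here the simulation has to survive an adversarial change of $\eps n$ votes.

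\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$, and $\log$ has base two.

\subsection{Voting and Voting Rules}

There are $n$ voters and a set $\mathcal C$ of $m\ge2$ candidates. A vote is a complete ranking of $\mathcal C$.

Let $\pi=(c_1,\dots,c_m)$ be any ordering of $\mathcal C$. In \emph{round} $t\in[m-1]$ of $\pi$, the \emph{standing} candidates are $S_t=\{c_t,\dots,c_m\}$. Each vote is \emph{held} by the standing candidate that it ranks highest, and a candidate's \emph{tally} is the number of votes it holds. The last round in which $c_j$ stands is $e(c_j)=\min\{j,m-1\}$. A vote \emph{arrives} at $c$ in round $t$ if $t$ is the first round in which $c$ holds it. It then stays with $c$ through round $e(c)$.

We call $\pi$ the \emph{elimination order} of the election if, in every round $t$, the candidate $c_t$ has the least tally in $S_t$, with ties broken by a fixed order on $\mathcal C$. The IRV winner is then $c_m$.

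\subsection{Model of Input Data}

The votes arrive in arbitrary order and are read once. The algorithm is randomized and knows $m$, $\eps$ and $\delta$. A run that exceeds the stated space bound counts as a failure.

\subsection{Communication Complexity}

In \textsc{Indexing}$_M$, Alice has $M$ bits and Bob has an index in $[M]$. Alice sends one message, after which Bob must output the indexed bit.

\begin{lemma}[\cite{KNR}]\label{lem:index}
For every constant error probability below $1/2$, \textsc{Indexing}$_M$ requires $\Omega(M)$ bits of communication, even with public randomness.
\end{lemma}

\subsection{Chernoff Bound}

\begin{lemma}\label{lem:chernoff}
Let $V$ be a finite set, $f:V\to[-1,1]$ and $w\ge1$. Let $W$ contain each element of $V$ independently with probability $1/w$. For $\alpha\in(0,1]$ and $x>0$,
\[\Pr\Big[\Big|w\sum_{v\in W}f(v)-\sum_{v\in V}f(v)\Big|>\alpha\sum_{v\in V}|f(v)|+x\Big]\le2e^{-\alpha x/(3w)}.\]
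\end{lemma}
\begin{proof}
Put $y=\alpha\sum_v|f(v)|+x$. The difference is a sum of independent centered terms bounded by $w$, with total variance at most $w\sum_v|f(v)|\le wy/\alpha$. Bernstein's inequality bounds the probability by $2\exp(-y^2/(2wy/\alpha+2wy/3))\le 2e^{-\alpha y/(3w)}$.
\end{proof}

\subsection{Problem Definition}

\begin{definition}
An ordering of $\mathcal C$ is an \emph{$\eps$-order} if it can be made the elimination order by changing at most $\eps n$ votes. A candidate is an \emph{$\eps$-winner} if it is last in some $\eps$-order. The \textsc{$(\eps,\delta)$-Winner Determination} problem \cite{BD} asks for an $\eps$-winner with failure probability at most $\delta$, where $\eps,\delta\in(0,1)$.
\end{definition}

\section{Upper Bounds}

We first prove two supporting results. The first turns a simulated count into a real one.

\begin{lemma}\label{lem:repair}
Fix an ordering $\pi$. For each candidate $c$, let $\tau_0(c)=0,\tau_1(c),\dots,\tau_{e(c)}(c)$ be integers. Assume that in each round $t$ the candidate $c_t$ minimizes $\tau_t$ over $S_t$, with ties broken by the fixed order. Let $Q$ be a set of voters, let $q_t(c)$ be the number of their votes held by $c$ in round $t$, and put
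\[q_0(c)=0,\qquad X_t(c)=\max_{0\le s\le t}\big(\tau_s(c)-q_s(c)\big).\]
Suppose that
\begin{enumerate}
\item[(i)] $q_{e(c)}(c)-q_s(c)\le\tau_{e(c)}(c)-\tau_s(c)$ for all $c$ and $0\le s\le e(c)$, and
\item[(ii)] $\sum_{c\in S_t}X_t(c)\le n-|Q|$ for every round $t$.
\end{enumerate}
Then the votes outside $Q$ can be changed so that $\pi$ is the elimination order.
\end{lemma}
\begin{proof}
The integers $X_t(c)$ are nonnegative and nondecreasing in $t$. For each $c$ and each $i\in[X_{e(c)}(c)]$, give $c$ the interval of rounds $\{t\le e(c):X_t(c)\ge i\}$. Round $t$ lies in exactly $\sum_{c\in S_t}X_t(c)$ intervals. By (ii), we can assign the intervals to the voters outside $Q$ so that each voter gets pairwise disjoint intervals; a greedy assignment in order of left endpoints does this. The intervals of one voter belong to distinct candidates, since all intervals of $c$ end at $e(c)$.

Each voter outside $Q$ now ranks first the owners of her intervals, in the order $\pi$. She ranks $c_m$ next if it is not yet listed, and then everyone else. In a round that lies in one of her intervals, the owners of her earlier intervals no longer stand, so her vote is held by the owner of that interval. Hence the new tally of $c\in S_t$ in round $t$ is at least $q_t(c)+X_t(c)\ge\tau_t(c)$.

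For $c=c_t$ we have equality. A changed vote without an interval of $c_t$ ranks $c_m$ above $c_t$, and (i) says that $X_t(c_t)=\tau_t(c_t)-q_t(c_t)$. The minimizers of the new tally in round $t$ thus form a subset of the minimizers of $\tau_t$, and this subset contains $c_t$. So $c_t$ is eliminated in round $t$.
\end{proof}

We next fix the parameters. Let $L=\lceil\log m\rceil$, and call $k=2,4,\dots,2^L$ the \emph{scales}. \emph{Phase} $k$ is the set $I_k$ of rounds $t$ with $k/2<|S_t|\le k$. The phases partition the rounds into intervals, and $|I_k|\le k/2$. Let $J$ be the least positive integer for which
\[\beta=2^{-J-1}\quad\text{and}\quad\eta=14(J+2)\beta\quad\text{satisfy}\quad\eta\le\frac{\eps}{60L}.\]
Let $N$ be the least power of two that is at least $30\beta^{-2}\ln(m/\delta)$. Then $1/\eta=O(L/\eps)$ and $N=\tO(1/\eps^2)$. For now, assume that we know a power of two $\nu\ge1$ with $n/4<\nu\le n$.

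The algorithm ignores every $\lceil2/\eps\rceil$-th vote. Let $V$ be the set of the other voters, so that
\begin{equation}\label{eq:reserve}
\lfloor\eps n/3\rfloor\le n-|V|\le\eps n/2.
\end{equation}
For each scale $k$, let $w_k=\max\{1,\nu/(kN)\}$, and let the sample $W_k$ contain each voter of $V$ independently with probability $1/w_k$. For $f:V\to\mathbb R$ put
\[P(f)=\sum_{v\in V}f(v),\qquad P_k(f)=w_k\sum_{v\in W_k}f(v).\]
We identify sets with their indicator functions. Given $\pi$ and a set $I$ of rounds, let $A_I(c)$ be the set of voters in $V$ whose vote arrives at $c$ in a round of $I$.

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta/2$, the following hold for all scales $k$ and all orderings $\pi$.
\begin{enumerate}
\item[(a)] $P_k(V)\le2n$, and hence $|W_k|\le8kN$.
\item[(b)] For every round $t$, \ $\sum_{c\in S_t}\max_{s\le t}\big|(P_k-P)(A_{I_k\cap[s]}(c))\big|\le\eta n$.
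\item[(c)] If $\sum_cP_k(A_{I_k}(c))\le6n$, then there is $Q_k\subseteq V$ with $|V\setminus Q_k|\le\eta n$ such that
\[|Q_k\cap A_{I_k\setminus[s]}(c)|\le P_k(A_{I_k\setminus[s]}(c))\qquad\text{for all $c$ and all $s\ge0$.}\]
\end{enumerate}
\end{lemma}
\begin{proof}
If $w_k=1$, then $P_k=P$ and all three claims hold with $Q_k=V$. So consider scales with $w_k>1$, for which $n/w_k\ge kN$. The arrivals in phase $k$ depend only on the last $\min\{k+1,m\}$ entries of $\pi$, for which there are at most $m^{k+1}$ choices. At most $k$ candidates stand during the phase, and only they are considered below.

\emph{Test functions.} Let $g=(g_c)$ be a family of nondecreasing functions $g_c:I_k\to[0,1]$. Define
\[f_g=\sum_c\sum_{s\in I_k}g_c(s)\,A_{\{s\}}(c).\]
For $0\le j\le J$, let $g^j$ be $g$ rounded up to multiples of $2^{-j}$, and let $F_j=\min\{1,f_{g^j}\}$. Put $h_0=F_0$, and $h_j=F_{j-1}-F_j$ for $j\ge1$. Each $h_j$ takes values in $[0,1]$. It is determined by the arrivals and by $g^j$, because $g^{j-1}$ is a rounding of $g^j$. To specify $g^j$, we say for each $c$ and each of the $2^j$ positive levels when, if ever, $g_c^j$ first reaches that level. This leaves at most $k^{k2^j}$ choices.

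Let $\mathcal F_j$ be the set of all functions $h_j$, over all $\pi$ and $g$. Add to $\mathcal F_0$ the constant $1$ and all functions $\sum_{c\in S_t}\pm A_{I_k\cap[s_c]}(c)$ with $t,s_c\in I_k$ and $s_c\le t$. These take values in $[-1,1]$, since the sets in the sum are held by distinct candidates in round $t$. There are at most $m^{k+1}(k+1)^k$ of them. As $k+1\le m^2$, we get $|\mathcal F_j|\le3m^{4k2^j}$.

By Lemma~\ref{lem:chernoff}, a given $f\in\mathcal F_j$ violates
\begin{equation}\label{eq:test}
|P_k(f)-P(f)|\le2^j\beta\,P(|f|)+\beta n
\end{equation}
with probability at most $2\exp(-2^j\beta^2kN/3)\le2(\delta/m)^{10k2^j}$. The total over all $k$, $j$ and $f$ is at most $\sum_{k,j}6\delta m^{-6k2^j}<\delta/2$. Assume from now on that (\ref{eq:test}) always holds. The case $j=0$ gives (a), and gives (b) for $t\in I_k$. For earlier $t$ the sum in (b) is zero. For later $t$ it is at most its value in the last round of the phase.

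\emph{A linear program for (c).} For $s\in I_k$, let $B_{c,s}=A_{I_k\setminus[s-1]}(c)$. Let $\kappa_{c,s}$ be $P_k(B_{c,s})$ rounded down to a multiple of $\beta n/k$. Consider the following program, in which $z_v$ is the extent to which voter $v$ is removed:
\[\text{minimize }\sum_{v\in V}z_v\quad\text{subject to }z\in[0,1]^V\text{ and }\sum_{v\in B_{c,s}}(1-z_v)\le\kappa_{c,s}\text{ for all }c,s.\]
It is feasible, and by duality its value is
\[\max_{y\ge0}\ P\Big(\min\Big\{1,\sum_{c,s}y_{c,s}B_{c,s}\Big\}\Big)-\sum_{c,s}y_{c,s}\kappa_{c,s}.\]
With $g_c(s)=\sum_{s'\le s}y_{c,s'}$, the inner sum is $f_g$. Capping every $g_c$ at $1$ leaves $\min\{1,f_g\}$ unchanged and increases no $y_{c,s}$, so we may assume $g_c\le1$. Then $\sum y_{c,s}\le k$, and therefore $\sum y_{c,s}\kappa_{c,s}\ge P_k(f_g)-\beta n$. So the value is at most
\[P(F_J)-P_k(f_g)+\beta n\]
for some family $g$ as above.

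\emph{Chaining.} Let $\Lambda(v)$ be the number of arrivals of the vote of $v$ during the phase. The hypothesis of (c) says that $P_k(\Lambda)\le6n$. Since $h_j\le2^{-j}\Lambda$, we have $P_k(h_j)\le6\cdot2^{-j}n$. Since $2^j\beta\le1/2$, inequality (\ref{eq:test}) gives $P(h_j)\le2P_k(h_j)+2\beta n$. Substituting this back into (\ref{eq:test}),
\[|P_k(h_j)-P(h_j)|\le2^{j+1}\beta P_k(h_j)+2\beta n\le14\beta n.\]
Now $F_J=h_0-h_1-\dots-h_J$ and $F_J\le f_g+2\beta\Lambda$. Hence
\[P(F_J)\le P_k(F_J)+14(J+1)\beta n\le P_k(f_g)+12\beta n+14(J+1)\beta n.\]
The value of the program is thus at most $\eta n-\beta n$.

\emph{Rounding.} For fixed $c$ the sets $B_{c,s}$ are nested, so among those with the same $\kappa_{c,s}$ only the largest is needed. This leaves at most
\[\sum_c\Big(1+\frac{P_k(A_{I_k}(c))}{\beta n/k}\Big)\le\frac{7k}\beta\le\beta n\]
constraints, where we used $n\ge kN\ge7k/\beta^2$. An optimal vertex therefore has at most $\beta n$ fractional coordinates. Take $Q_k=\{v:z_v=0\}$ at such a vertex.
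\end{proof}

We can now give the algorithm.

\begin{theorem}\label{thm:known}
Assume that a power of two $\nu\ge1$ with $n/4<\nu\le n$ is known in advance. There is a one pass algorithm that outputs an $\eps$-order for IRV with probability at least $1-\delta/2$ and uses $\tO(m\eps^{-2}\min\{m,1/\eps\})+O(\log\log n)$ bits of memory.
\end{theorem}
\begin{proof}
The algorithm has three steps. Only the first reads the stream.
\begin{enumerate}
\item \textbf{Store.} For each scale $k$, store the top
\[\ell_k=\min\Big\{m,\Big\lceil\frac{2m\ln(8kN)}{\eta k}\Big\rceil\Big\}\]
candidates of each vote in $W_k$, in order. Fail if $|W_k|>8kN$.
\item \textbf{Protect.} If $\ell_k=m$, let $R_k=\emptyset$. Otherwise, greedily choose a set $R_k$ of candidates that meets every prefix stored for scale $k$. Give each candidate $c$ the bonus $b(c)=\sum_{k:\,c\in R_k}\lfloor16\nu/k\rfloor$.
\item \textbf{Count.} For $t=1,\dots,m-1$, let $c_t$ be the standing candidate that minimizes
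\[\tau_t(c)=b(c)+\sum_kP_k(A_{I_k\cap[t]}(c)),\]
with ties broken by the fixed order. Output the resulting ordering $\pi$.
\end{enumerate}
Arrivals up to round $t$ depend only on $c_1,\dots,c_{t-1}$, so Step 3 is well defined in terms of the complete sampled votes. We analyze it in that form and show along the way that the prefixes suffice to carry it out. Assume the conclusions of Lemma~\ref{lem:sample}.

\emph{The simulated tallies are accurate.} Each greedy choice meets at least an $\ell_k/m$ fraction of the prefixes not yet met. If $\ell_k<m$, then $\eta k\ge2$, and so $|R_k|\le(m/\ell_k)\ln(8kN)+1\le\eta k$. Hence $\sum_cb(c)\le16\eta Ln$. Put $\tau_0=0$ and $p_s(c)=|A_{[s]}(c)|$. By (b), in every round $t$,
\begin{equation}\label{eq:acc}
\sum_{c\in S_t}\max_{0\le s\le t}|\tau_s(c)-p_s(c)|\le17\eta Ln\le\eps n/3.
\end{equation}
In particular $\sum_{c\in S_t}\tau_t(c)\le2n$, and therefore
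\begin{equation}\label{eq:loser}
\tau_t(c_t)<4n/k\qquad\text{whenever }|S_t|>k/2.
\end{equation}

\emph{The prefixes suffice.} We show that, up to the end of phase $k$, every vote in $W_k$ is held by a candidate in its stored prefix. This is clear if $\ell_k=m$, so let $\ell_k<m$. If $k\le16\nu$, every member of $R_k$ has a bonus of at least $16\nu/k>4n/k$. By (\ref{eq:loser}), all of $R_k$ stands through phase $k$, and every prefix meets $R_k$. If $k>16\nu$, then $w_{k'}=1$ for all $k'\ge k$. Up to the end of phase $k$ we then have $p_t(c_t)\le\tau_t(c_t)<4n/k<1$. So no vote of $V$ has left its first choice.

\emph{The output is an $\eps$-order.} We first verify the hypothesis of (c), giving each vote in $W_k$ the weight $w_k$. Let $t_0$ be the first round of phase $k$. The arrivals in round $t_0$ weigh at most $2n$, by (a). A vote that arrives somewhere in a later round $t+1$ of the phase was held by $c_t$ in round $t$. Either $c_t$ held it already in round $t_0$, or it arrived at $c_t$ during the phase. Arrivals of the first kind weigh at most $2n$ in total, by (a). Those of the second kind weigh at most $\tau_t(c_t)<4n/k$ for each of at most $k/2$ values of $t$. The total is at most $6n$.

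So the sets $Q_k$ exist. Let $Q=\bigcap_kQ_k$, so that $|V\setminus Q|\le\eta Ln$. We apply Lemma~\ref{lem:repair}. The values $\tau_t(c)$ are integers. Condition (i) follows by summing the inequalities of (c) over $k$, using $b(c)\ge0$ when $s=0$. For (ii), note that $p_s(c)-q_s(c)$ is nondecreasing in $s$. Hence
\[X_t(c)\le\max_{0\le s\le t}|\tau_s(c)-p_s(c)|+p_t(c)-q_t(c).\]
The left side of (\ref{eq:acc}) is an integer, so (\ref{eq:acc}) and (\ref{eq:reserve}) give
\[\sum_{c\in S_t}X_t(c)\le\lfloor\eps n/3\rfloor+|V\setminus Q|\le n-|Q|.\]
Thus $\pi$ becomes the elimination order after changing at most $n-|Q|\le\eps n/2+\eta Ln\le\eps n$ votes.

\emph{Space.} Scale $k$ stores at most $8kN\ell_k=\tO(m\eps^{-2}\min\{m,1/\eps\})$ names, and there are $L$ scales. The sampling probabilities are powers of two, so sampling takes $O(\log\log n)$ bits \cite[Observation 1]{BD}. Step 2 needs one mark per prefix and one counter per candidate. In Step 3, all weights and bonuses are multiples of $w_{2^L}$. In that unit each $\tau_t(c)$ is $O(mN)$, so the tallies take $\tO(m)$ bits.
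\end{proof}

Step 1 decides what to store without looking at the content of any vote. This gives the following.

\begin{corollary}\label{cor:poll}
Suppose that $n$ is known and the voters are numbered. One can choose in advance, at random, which voters to ask and how many top choices to ask of each, so that $\tO(m\eps^{-2}\min\{m,1/\eps\})$ names are requested in total and the answers yield an $\eps$-order with probability at least $1-\delta$. In particular, however the voters are divided among polling stations, one round of reports with this many names in total suffices.
\end{corollary}

\subsection{Unknown stream length}

To remove the assumption on $n$, we combine approximate counting with the standard device of halving a sample whenever it overflows (see \cite{GT}).

\begin{theorem}\label{thm:unknown}
There is a one pass algorithm that is not given $n$ and, with probability at least $1-\delta$, outputs an $\eps$-order for IRV using $\tO(m\eps^{-2}\min\{m,1/\eps\})+O(\log\log n)$ bits of memory. In particular, it solves \textsc{$(\eps,\delta)$-Winner Determination}.
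\end{theorem}
\begin{proof}
With probability at least $1-\delta/2$, an approximate counter \cite{Mor,Fla} uses $O(\log\log n+\log\frac2\delta)$ bits and returns an estimate in $[n/2,n]$. Rounding down to a power of two (at least $1$) gives a valid $\nu$ at the end of the stream. The counter uses its own coins, so we may condition on $\nu$. Let $\omega^*=\max\{1,\nu/N\}$.

The lengths $\ell_k$ do not depend on $n$. During the stream, keep a power of two $\omega$, initially $1$ and stored by its exponent. Sample for scale $k$ at rate $\min\{1,k/\omega\}$. While some sample has more than its limit of $8kN$ votes, double $\omega$. In each sample whose rate has halved, discard every vote independently with probability $1/2$. At the end, fail if $\omega>\omega^*$. Otherwise continue doubling until $\omega=\omega^*$, and run Steps 2 and 3.

Equivalently, each pair $(v,k)$ has an independent uniform label in $[0,1]$, and sample $k$ consists of the voters of $V$ seen so far whose label is at most the current rate. At $\omega^*$ the rate is $1/w_k$, so the labels define samples $W_k$ distributed as before. The value $\omega$ can pass $\omega^*$ only if some $|W_k|$ exceeds $8kN$, which Lemma~\ref{lem:sample}(a) excludes. The proof of Theorem~\ref{thm:known} now applies.
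\end{proof}

\section{Lower Bounds}

When $n$ is unknown, the $\log\log n$ term is necessary for $\eps<1/6$ and $\delta<1/4$. The proof in \cite{BD} for plurality uses elections in which one candidate is ranked first by at least two thirds of the voters, and that candidate is also the only $\eps$-winner of IRV. We turn to the main term.

\subsection{Codes and Circuits}

We write bits as signs, with $+$ meaning true. A \emph{circuit} has input nodes and NAND gates of fan-in one or two. Every node has at most two outgoing wires, and the output gate has none. We also allow \emph{idle} gates, which have no wires and serve only as padding. The depth of a node is the length of a longest path to it from an input, and idle gates have depth one.

Sipser and Spielman \cite{SS} construct binary linear codes of constant rate in which a constant fraction of errors is corrected by a circuit of size $O(K\log K)$ and depth $O(\log K)$, where $K$ is the length. Fan-out can be reduced to two at the cost of a constant factor in size and depth \cite{HKP}. After padding the codes and the circuits, and negating some inputs, we obtain the following statement. Here $y\odot\mu$ is the coordinatewise product.

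\begin{lemma}[\cite{SS,HKP}]\label{lem:code}
There are constants $r,\rho\in(0,1)$ and $C\ge1$ such that, for every large enough $K$, some binary linear code of length $K$ and dimension at least $rK$ has the following property. For every $\mu\in\{\pm1\}^K$ and every coordinate, there is a circuit with exactly $g=\lceil CK\log K\rceil$ nodes and depth at most $D=\lceil C\log K\rceil$ which, on every input $y$ such that $y\odot\mu$ is within distance $\rho K$ of a codeword, outputs that coordinate of the codeword.
\end{lemma}

The next lemma stores many bits in small imbalances. Let $G=(\mathbb F_2^{\,\kappa})^d$ and $T=|G|=2^{\kappa d}$. For $s,t\in G$, let $\varphi_s(t)=1$ if $\langle s_l,t_l\rangle=0$ for all $l\in[d]$, and $\varphi_s(t)=0$ otherwise.

\begin{lemma}\label{lem:encode}
Fix $d$, and let $T$ be large enough. There are a set $\Gamma\subseteq G$ of size $\Omega_d(T/\log T)$ and a randomized map from $z\in\{\pm1\}^\Gamma$ to $x\in\{\pm1\}^G$ such that, for uniformly random $z$ and every $s\in\Gamma$,
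\[\Pr\Big[z_s\sum_{t\in G}x(t)\varphi_s(t)<\sqrt T\Big]\le\frac\rho{20}.\]
\end{lemma}
\begin{proof}
Let $A=1+\sqrt{40/\rho}$. At least $T/2^d$ elements of $G$ have all $d$ blocks nonzero. Let $\Gamma$ consist of $\lfloor T/(4^{d+1}A^2\ln T)\rfloor$ of them. Write $\chi_s(t)=(-1)^{\sum_l\langle s_l,t_l\rangle}$ and put
\[f=\frac{2^dA}{\sqrt T}\sum_{s\in\Gamma}z_s\chi_s.\]
If $|f(t)|\le1$ for all $t$, choose the signs $x(t)$ independently with means $f(t)$. Otherwise choose them arbitrarily. Hoeffding's inequality gives $\Pr[|f(t)|>1]\le2/T^2$ for each $t$, so the second case has probability at most $2/T\le\rho/40$.

The function $\varphi_s$ is the average of the $2^d$ characters $\chi_{s'}$, where $s'$ is obtained by setting a subset of the blocks of $s$ to zero. Among these $s'$, only $s$ itself lies in $\Gamma$. By orthogonality, $\sum_tf(t)\varphi_s(t)=A\sqrt T\,z_s$. In the first case, given $z$, the sum $\sum_tx(t)\varphi_s(t)$ has this mean and has variance at most $T$. Chebyshev's inequality bounds the failure probability by $(A-1)^{-2}=\rho/40$.
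\end{proof}

\subsection{Reductions}

We now describe the election. Let $K,g,D,G,T,d$ be as above, let $U$ be a finite set, and let $B$ be a positive integer. Assume that
\begin{equation}\label{eq:par}
30B(D+1)\le T\qquad\text{and}\qquad g\ge10(d+1).
\end{equation}
Fix names for $g$ nodes, including the inputs $a_1,\dots,a_K$ and the output $o$. There are three kinds of candidates.
\begin{itemize}
\item \textbf{Switches:} the elements of $U$, and the pairs $(l,\xi)\in[d]\times\mathbb F_2^{\,\kappa}$.
\item \textbf{Keepers:} $h_1,\dots,h_K$.
\item \textbf{Rails:} two candidates $a^+$ and $a^-$ for each node $a$.
\end{itemize}
We specify only the beginning of each vote, which we call its \emph{head}. The head is followed by $o^+\succ o^-$, unless it contains them already, and then by all other candidates. Sets inside a head are ranked in any fixed order.

Alice has a vector $x_{u,i}\in\{\pm1\}^G$ for every $u\in U$ and $i\in[K]$. For each $i\in[K]$, $t\in G$ and sign $\sigma$, she casts one vote with head
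\[h_i\succ\{u\in U:x_{u,i}(t)\ne\sigma\}\succ\{(l,\xi):\langle\xi,t_l\rangle=1\}\succ a_i^\sigma\succ a_i^{-\sigma}.\]

Bob has $u^*\in U$, $s^*\in G$, and a circuit $\Phi$ on the $g$ nodes of depth at most $D$. The $d+1$ switches $u^*$ and $(l,s^*_l)$, $l\in[d]$, are \emph{live}. The other switches are \emph{dead}. Put
\[\theta_a=\begin{cases}20T&\text{if $a$ is an input,}\\21T+30B\cdot\mathrm{depth}(a)&\text{if $a$ is a gate other than $o$,}\\30T&\text{if }a=o.\end{cases}\]
Bob casts the following votes.
\begin{itemize}
\item For each live switch, $40T$ votes whose head is that switch alone.
\item For each node $a$ and sign $\sigma$, $\theta_a$ \emph{base} votes with head $a^\sigma\succ a^{-\sigma}$.
\item For each wire from $a$ to $b$ and each sign $\sigma$, $6B$ votes with head $a^\sigma\succ b^\sigma\succ b^{-\sigma}$.
\item For each gate $b$, $3B$ votes with head $b^+\succ b^-$.
\end{itemize}
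Charge Alice's votes to the inputs, and the votes of a wire to the gate that it enters. By (\ref{eq:par}), the output is then charged at most $61T$ votes and every other node at most $44T$. So at most $44Tg+17T+40T(d+1)\le50Tg$ votes have been cast. Bob adds votes with head $u^*$ until there are exactly $n=50Tg$.

\begin{lemma}\label{lem:election}
Let $\Delta_i=\sum_tx_{u^*,i}(t)\varphi_{s^*}(t)$. After any change of at most $B$ votes, the IRV winner is $o^{\Phi(y)}$ for some $y\in\{\pm1\}^K$ such that $y_i\Delta_i\le-\sqrt T$ for at most $2B/\sqrt T$ indices $i$.
\end{lemma}
\begin{proof}
We follow the count of the changed election. For any set of standing candidates, each tally differs by at most $B$ from its \emph{original} value, computed from the unchanged votes. Note that $B\le T/60$.

\emph{Dead switches and keepers.} As long as only dead switches have been eliminated, each dead switch has tally at most $B$ and everyone else has at least $2T-B$. So the dead switches go first. The keepers go next, since they have tallies at most $2T+B$ and all other remaining candidates have at least $20T-B$.

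\emph{Order of evaluation.} Call the count \emph{regular} if the dead switches and keepers are gone, all live switches stand, and at least one rail of each node stands. A node is \emph{open} if both of its rails stand. Otherwise its \emph{value} is the sign of its surviving rail. While the count is regular, every original vote is held within its head, and the tallies satisfy these bounds.
\begin{center}
\begin{tabular}{ll}
rail of an open input & at most $21T+13B$\\
rail of an open gate $b$ & between $\theta_b-B$ and $\theta_b+28B$\\
surviving rail of a closed node, or live switch & at least $39T$
\end{tabular}
\end{center}
Indeed, besides its base votes, a rail of an open node originally holds at most $12B$ votes from outgoing wires. An input rail also holds at most $T$ of Alice's votes, and a gate rail at most $12B+3B$ further votes. A surviving rail originally holds the base votes of both rails of its node.

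By (\ref{eq:par}), $\theta_b+28B$ is at most $22T$ for $b\ne o$, and at most $31T$ for $b=o$. So while some node is open, a rail of an open node is eliminated and the count stays regular. The inputs close first, then the gates other than $o$ in order of depth, and finally $o$.

\emph{Inputs.} Let $y_i$ be the value taken by $a_i$. While $a_i$ is open and the count is regular, Alice's vote for $(i,t,\sigma)$ is held by $a_i^\sigma$ exactly when $x_{u^*,i}(t)=\sigma$ and $\varphi_{s^*}(t)=1$. Bob's votes contribute equally to the two rails. So the original tally of $a_i^+$ minus that of $a_i^-$ is $\Delta_i$.

Suppose that $y_i\Delta_i\le-\sqrt T$, and consider the round in which $a_i$ closes. Count the changed voters whose old vote would be held by the eliminated rail, and also those whose new vote is held by the surviving rail. The two counts must add up to at least $\sqrt T$. An old vote is counted for at most one $i$, because its head contains rails of at most one input. A new vote is also counted for at most one $i$, because the surviving rail keeps it until all nodes have closed. Hence there are at most $2B/\sqrt T$ such indices.

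\emph{Gates.} When a gate $b$ that is not idle closes, the nodes feeding it are already closed. A wire from a false node has passed $6B$ original votes to $b^+$, and a wire from a true node has passed $6B$ to $b^-$. The original tally of $b^+$ minus that of $b^-$ is therefore
\[3B+6B\,(\#\text{false incoming wires}-\#\text{true incoming wires}).\]
This is at least $3B$ if some incoming wire is false, and at most $-3B$ otherwise. The changed votes alter the difference by at most $2B$, so $b$ takes the NAND of its inputs. By induction, the surviving rail of $o$ is $o^*=o^{\Phi(y)}$.

\emph{The final rounds.} Now $o^*$ has tally at least $59T$. Any other rail appears in the heads of at most $44T$ original votes, so its tally is at most $45T$ while $o^*$ stands. Hence $o^*$ outlasts all other rails. At that point it holds all unchanged base votes, of which there are at least $40Tg-B>n/2$. So $o^*$ wins.
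\end{proof}

\begin{theorem}\label{thm:lb}
For every $\gamma>0$ there is $\eps_0>0$ such that the following holds for $\eps\le\eps_0$ and $m\ge\eps^{-\gamma}$. Every one pass \textsc{$(\eps,\frac13)$-Winner Determination} algorithm for IRV uses
\[\Omega_\gamma\Big(\frac{m\,\min\{m,1/\eps\}}{\eps^2\log^5(1/\eps)}\Big)\]
bits of memory. This holds for some $n=O(\eps^{-3})$ that is known in advance, even if the $\eps$-winner is promised to be unique.
\end{theorem}
\begin{proof}
Let $\lambda=\log(1/\eps)$ and $d=\lceil4/\gamma\rceil$. Let $c>0$ be a constant that is small in terms of $C$ and $\rho$. Let $T$ be the largest power of $2^d$ with $\sqrt T\le c/(\eps\lambda)$, and put
\[K=\lfloor c\min\{m,\sqrt T\}/\lambda\rfloor,\qquad B=\lfloor\rho K\sqrt T/4\rfloor.\]
Both $T$ and $K$ tend to infinity as $\eps\to0$, and $\log K\le\lambda$. Thus $g\le2CK\lambda$ and $D+1\le3C\lambda$. For small $c$ and $\eps$, it follows that (\ref{eq:par}) holds, that $K+2g\le m/3$, and that
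\[\eps n=50\eps Tg\le100\,Cc\,K\sqrt T\le B.\]
Also $n=O(T^{3/2})=O(\eps^{-3})$. The number of switches $(l,\xi)$ is $dT^{1/d}\le d\eps^{-\gamma/2}\le d\sqrt m\le m/3$. So we can choose $U$ with $|U|\ge m/3$ such that there are exactly $m$ candidates.

Consider \textsc{Indexing}$_M$ with $M=|U|\,|\Gamma|\,\lfloor rK\rfloor$. Alice splits her bits into groups of size $\lfloor rK\rfloor$, indexed by $(u,s)\in U\times\Gamma$. The code of Lemma~\ref{lem:code} is linear, so she can encode each group as a codeword $Z^{u,s}$ that contains its bits at fixed coordinates. The players use public randomness to pick independent uniform masks $\mu^{u,s}\in\{\pm1\}^K$. For each $u$ and $i$, the vector $(Z_i^{u,s}\mu_i^{u,s})_{s\in\Gamma}$ is uniform, and Alice maps it to $x_{u,i}$ by Lemma~\ref{lem:encode}. She runs the algorithm on her votes and sends its memory to Bob, unless the space bound has been exceeded.

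Suppose that Bob's bit lies in the group $(u^*,s^*)$. Write $Z$ and $\mu$ for the codeword and the mask of this group. Bob takes the circuit $\Phi$ of Lemma~\ref{lem:code} for $\mu$ and the coordinate that he wants, and continues the run on his votes. He answers $+$ if the output is $o^+$, and $-$ otherwise.

Call $i$ \emph{weak} if $Z_i\mu_i\Delta_i<\sqrt T$. By Lemma~\ref{lem:encode} and Markov's inequality, with probability at least $9/10$ there are at most $\rho K/2$ weak indices. Assume this. Change any set of at most $\eps n\le B$ votes, and let $y$ be given by Lemma~\ref{lem:election}. If $y_i\ne Z_i\mu_i$ and $i$ is not weak, then $y_i\Delta_i\le-\sqrt T$. So $y\odot\mu$ differs from $Z$ in at most $\rho K/2+2B/\sqrt T\le\rho K$ places, and $\Phi(y)$ is Bob's bit.

The election therefore has a unique $\eps$-winner, namely the rail of $o$ that carries Bob's bit. The protocol errs with probability at most $1/3+1/10<1/2$. By Lemma~\ref{lem:index}, the algorithm uses $\Omega(M)=\Omega_\gamma(mTK/\lambda)$ bits. Finally, $T=\Omega_\gamma(\eps^{-2}\lambda^{-2})$ and $K=\Omega_\gamma(\min\{m,1/\eps\}/\lambda^2)$.
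\end{proof}

\section{Conclusions and Future Work}

Allowing a small fraction of the votes to change reduces the size of a summary for IRV from exponential to nearly linear in the number of candidates. For small $\eps$ and $m\ge1/\eps$, the right size is $m/\eps^3$, up to polylogarithmic factors and an additive $\log\log n$.

Several questions remain. We made no attempt to optimize the logarithmic factors, and they are too large for the algorithm to be practical as stated. Our lower bound does not cover $m=\eps^{-o(1)}$. The answer must change somewhere in that range, since for very small $m$ it is cheaper to keep approximate tallies for all $2^m$ sets of candidates. Finally, our results concern a single winner. With several seats, a protected candidate may be elected and pass on a surplus, and we do not know whether nearly linear space is still enough.

\end{document}
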